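\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\boldsymbol{\mathscr{X}}}
\newcommand{\Y}{\boldsymbol{\mathscr{Y}}}
\newcommand{\M}{\boldsymbol{\mathscr{M}}}
\newcommand{\T}{\boldsymbol{\mathscr{T}}}
\newcommand{\D}{\boldsymbol{\mathscr{D}}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{No Order-Independent Power of the CP Rank\\ Bounds the Tensor Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for low-rank tensor estimation often rest on an inequality $\|\X\|_*\le C R^{\gamma}\|\X\|_F$ for $N$-way tensors of canonical polyadic (CP) rank $R$. The classical exponent is $\gamma=(N-1)/2$, and it was recently asserted that $\gamma=1$ works at every order. We show that no exponent works at every order, even if $C$ may depend arbitrarily on $N$. For each fixed large $N$ and $R\to\infty$, explicit tensors with entries in $\{-1,0,1\}$ force $\gamma\ge(\frac18-o(1))\sqrt{\log_2N}$. The same lower bound holds for Poisson parameter tensors with entries in any prescribed positive interval, and for the max-qnorm. The result concerns very large orders: our exponent exceeds one once $N\ge2^{144}$. Its proof combines a dimension-free inequality for exterior products with a CP rank bound for Kronecker powers of the determinant. We also show, by a standard counting argument that avoids the nuclear norm, that shifted-Poisson regression with bounded intensities has squared error $\mathcal{O}(RN^2I\log I)$ with high probability, where $I$ is the side length.
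\end{abstract}

\section{Introduction}

A tensor of order $N$, side length $I$ and canonical polyadic (CP) rank $R$ is described by $RNI$ numbers. One therefore hopes to estimate it from noisy data with a squared error that is linear in $R$. For matrices, the usual proof goes through the nuclear norm. The correlation between the noise and the estimation error is bounded by the spectral norm of the former times the nuclear norm of the latter, and a matrix of rank $R$ satisfies $\|X\|_*\le\sqrt R\,\|X\|_F$.

For $N$-way tensors, the classical inequality has $R^{(N-1)/2}$ in place of $\sqrt R$, and the same proof gives a squared error of order $IR^{N-1}$ \cite{WangLi}. That inequality uses only the fact that the tensor fits in an $R\times\cdots\times R$ core. Such a core has $R^N$ free entries, far more than a CP decomposition has parameters. It is natural to expect that the full CP structure gives an exponent that does not grow with the order.

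L\'opez, Prasadan, Llosa-Vite, Lehoucq and Dunlavy \cite{Lopez} take up this question in their study of Poisson tensor models. They single out linear dependence on the CP rank as a central goal, and they trace the difficulty to open structural questions about the CP decomposition. Their structural statement \cite[Theorem 10]{Lopez} is that
\begin{equation}\label{claim}
\|\X\|_*\le R\,\|\X\|_F
\end{equation}
for every complex tensor of CP rank $R$, whatever its order. From it they derive a squared error bound that is quadratic in $R$.

In this work, we show that \eqref{claim} is false and that no other fixed exponent can replace it. The best exponent at order $N$ is at least $(\frac18-o(1))\sqrt{\log_2N}$. In our examples the order stays fixed while the rank tends to infinity, so the loss cannot be absorbed into a constant that depends on $N$. The examples are explicit, and they can be shifted to have entries in any prescribed positive interval. The obstruction therefore occurs inside the Poisson model of \cite{Lopez}.

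The obstruction limits the nuclear norm as a tool, but it does not limit the estimator. We show that the shifted-Poisson estimator of \cite{Lopez} has squared error linear in $R$ at every order, provided the intensities are bounded. This second result uses standard methods. We include it because the earlier error bound relied on \eqref{claim}.

We review related work in Subsection~\ref{related}, then state and discuss our results in Section~\ref{main}. Sections~\ref{specsec} and~\ref{ranksec} bound the spectral norm and the CP rank of our examples, and Section~\ref{lowersec} combines the two bounds. Section~\ref{msesec} treats the Poisson estimator. Section~\ref{lemmas} contains the required lemmas and their proofs, and Section~\ref{conclusion} lists open problems.

\subsection{Related Work}\label{related}

Friedland and Lim \cite{FL} develop the basic theory of the tensor nuclear norm. Upper bounds in terms of flattenings and multilinear rank appear in \cite{FL,Hu,WangLi}, with exponents that grow linearly in the order. Bounds for the max-qnorm, which are used in tensor completion, also have order-dependent exponents \cite{GPY,HZ}.

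The closest work on lower bounds is by Derksen \cite{Derksen}, who computed the nuclear norms of the matrix multiplication and determinant tensors. His value for the former shows that the exponent at order three is at least $3/(2\omega)$, where $\omega$ is the exponent of matrix multiplication. This number is at most $3/4$. We know of no published lower bound that grows with the order.

For the $n\times n$ determinant, Derksen's result gives a ratio of $\sqrt{n!}$ between the nuclear and Frobenius norms. Two things prevent this from answering our question. First, the published upper bounds on its CP rank are $n^{(1-o(1))n}$ \cite{Derksen,HGJ,JCK}, which is consistent with \eqref{claim}. Second, there is only one determinant at each order. Kronecker powers provide an infinite family, but the spectral norm is not multiplicative under Kronecker products, and the determinant is a known counterexample \cite{ZCH}.

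We control Kronecker powers through an inequality for exterior products. The size of such products was studied by Yang \cite{Yang} for fermionic density matrices, and by Iwaniec, Kauhanen, Kravetz and Scott \cite{IKKS}. The positivity step in our proof is a form of the partial transposition argument, which Christandl, Schuch and Winter \cite{CSW} applied to powers of the two-party antisymmetric state. Our rank bound uses two classical tools, polynomial interpolation and MacMahon's Master Theorem \cite{MacMahon}.

Our statistical bound combines the bracketing method for likelihoods \cite{WS} with Warren's count of sign patterns \cite{Warren}. Covering numbers of tensors of low CP rank are studied by Zhang and Kileel \cite{ZK}.

\section{Main Results}\label{main}

Subsection~\ref{background} fixes notation. The lower bound and its corollaries are in Subsection~\ref{lower}, and the result on Poisson estimation is in Subsection~\ref{inference}.

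\subsection{Nuclear Norm and CP Rank}\label{background}

We write $[n]=\{1,\dots,n\}$, use $\circ$ for the outer product, and let $\log$ denote the natural logarithm. The spectral and nuclear norms of an $N$-way tensor $\X$ are
\[
\|\X\|=\max\big|\langle\X,\mathbf w^{(1)}\circ\cdots\circ\mathbf w^{(N)}\rangle\big|,
\qquad
\|\X\|_*=\min\Big\{\sum_r\|\Y_r\|_F\ \Big|\ \X=\sum_r\Y_r\Big\}.
\]
The maximum is over complex unit vectors, and the minimum is over sums of any number of complex rank-one tensors. The two norms are dual \cite{FL}:
\begin{equation}\label{duality}
|\langle\X,\Y\rangle|\le\|\X\|\,\|\Y\|_*.
\end{equation}

The CP rank of a real tensor is the least number of \emph{real} rank-one tensors that sum to it. These conventions give the strongest form of a lower bound. The real nuclear norm is at least the complex one, and the complex CP rank is at most the real one. Our examples therefore work over either field.

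\begin{definition}
The \textbf{nuclear exponent} $\gamma(N)$ is the infimum of the numbers $\gamma$ with the following property: there is a constant $C=C(N,\gamma)$ such that
\[
\|\X\|_*\le C R^{\gamma}\|\X\|_F
\]
for all $I$ and $R$, and all $N$-way tensors $\X\in\R^{I\times\cdots\times I}$ of CP rank at most $R$.
\end{definition}

For matrices, $\gamma(2)=1/2$. In general, expanding $N-1$ of the modes in orthonormal bases of the factor spans writes $\X$ as a sum of at most $R^{N-1}$ orthogonal rank-one tensors. The Cauchy--Schwarz inequality then gives $\gamma(N)\le(N-1)/2$. Inequality \eqref{claim} would give $\gamma(N)\le1$.

\subsection{Lower Bounds at Fixed Order}\label{lower}

For $N\ge512$, define
\begin{equation}\label{kappa}
k=\big\lfloor\sqrt{\log_2N}\big\rfloor,
\qquad
\kappa_N=\frac{k^2-6}{8k+4\log_2(12k)}.
\end{equation}
Then $\kappa_N>0$, and $\kappa_N=(\frac18-o(1))\sqrt{\log_2N}$ as $N\to\infty$.

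\begin{theorem}[The nuclear exponent is unbounded]\label{mainthm}
For each $N\ge512$ there is a constant $c_N>0$ such that the following holds. For every integer $R\ge1$, there are a side length $I\le R$ and a nonzero $N$-way tensor $\X\in\{-1,0,1\}^{I\times\cdots\times I}$ of CP rank at most $R$ with
\begin{equation}\label{mainineq}
\|\X\|_*\ \ge\ \frac{\|\X\|_F^2}{\|\X\|}\ \ge\ c_NR^{\kappa_N}I^{N/2}\ \ge\ c_NR^{\kappa_N}\|\X\|_F .
\end{equation}
In particular, $\gamma(N)\ge\kappa_N$, and $\gamma(N)\to\infty$ as $N\to\infty$.
\end{theorem}

The theorem follows from Theorems~\ref{specthm} and~\ref{rankthm}, and it is proved in Section~\ref{lowersec} together with the corollaries below. Padding with zeros changes neither the norms nor the rank. The same ratio of nuclear norm to Frobenius norm thus occurs at every larger side length, including the regime $R\le I$.

The first corollary places the examples in the parameter space of \cite{Lopez}. For $0<\beta<\alpha$, let $\mathcal S_R(\beta,\alpha)$ be the set of real $N$-way tensors of side length $I$ that have CP rank at most $R$ and all entries in $[\beta,\alpha]$.

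\begin{corollary}[Poisson parameter tensors]\label{poissoncor}
Let $N,R,I$ be as in Theorem~\ref{mainthm} and let $0<\beta<\alpha$. There are distinct $\M,\T\in\mathcal S_{R+1}(\beta,\alpha)$ with
\[
\|\T-\M\|_*\ge c_NR^{\kappa_N}\|\T-\M\|_F
\qquad\text{and}\qquad
\|\T\|_*\ge\frac{\alpha-\beta}{2\alpha}\,c_NR^{\kappa_N}\|\T\|_F .
\]
\end{corollary}

The second concerns degeneracy, in which large rank-one components nearly cancel \cite{dSL}. In our examples, this cancellation is needed even for a coarse approximation.

\begin{corollary}[Degeneracy of approximate decompositions]\label{degcor}
Let $\X$ be as in Theorem~\ref{mainthm}. If any number of rank-one tensors $\Y_r$ satisfy $\|\X-\sum_r\Y_r\|_F\le\frac12\|\X\|_F$, then
\[
\sum_r\|\Y_r\|_F\ge\tfrac12c_NR^{\kappa_N}\|\X\|_F .
\]
\end{corollary}

The third concerns the max-qnorm $\|\X\|_{\max}$ of \cite{GPY}. This is the infimum of $\prod_{j=1}^N\|U^{(j)}\|_{2,\infty}$ over all CP decompositions of $\X$, where $U^{(j)}$ is the $j$th factor matrix and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row.

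\begin{corollary}[Max-qnorm]\label{maxcor}
The tensor $\X$ of Theorem~\ref{mainthm}, whose entries have absolute value at most one, satisfies $\|\X\|_{\max}\ge c_NR^{\kappa_N}$.
\end{corollary}

\subsection{Parametric Inference with Linear Rank Dependence}\label{inference}

Suppose that we observe independent counts $x_{\mathbf i}\sim\mathrm{Poisson}(m_{\mathbf i})$, one for each entry $m_{\mathbf i}$ of a tensor $\M\in\mathcal S_R(\beta,\alpha)$. The shifted-Poisson estimator of \cite{Lopez} maximizes
\[
\LL(\T)=\sum_{\mathbf i}\big[(x_{\mathbf i}+1)\log(t_{\mathbf i}+1)-(t_{\mathbf i}+1)\big]
\]
over $\T\in\mathcal S_R(\beta,\alpha)$. This set need not be closed, so a maximizer may not exist. We state the result for every feasible tensor that fits the data at least as well as $\M$, which includes any maximizer.

\begin{theorem}[Rank-$R$ parametric inference]\label{msethm}
Let $\M\in\mathcal S_R(\beta,\alpha)$ and $\delta>0$. With probability at least $1-e^{-\delta}$, every $\widetilde\M\in\mathcal S_R(\beta,\alpha)$ with $\LL(\widetilde\M)\ge\LL(\M)$ satisfies
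\[
\|\widetilde\M-\M\|_F^2\le16(\alpha+2)\Big[RNI\log\big(22N(\alpha+2)I^{2N}\big)+\delta+1\Big].
\]
\end{theorem}

For fixed $\alpha$ and $I\ge2$, the bound is $\mathcal O(RN^2I\log I+\delta)$. A minimax lower bound of order $IR$ is given in \cite[Theorem 5]{Lopez} for $R\le I$, under mild size conditions. In that range, and for fixed $N$, $\beta$ and $\alpha$, the two bounds differ by one factor of $\log I$.

\subsection{Discussion}

The argument for \eqref{claim} in \cite{Lopez} asserts that each term of a minimal CP decomposition has norm at most $\|\X\|_F$. It omits the norm of the last Gram--Schmidt vector, which can be arbitrarily small. For example, $(\mathbf e_1+\varepsilon\mathbf e_2)^{\circ3}-\mathbf e_1^{\circ3}$ has norm $\mathcal O(\varepsilon)$, while both terms have norm at least one. This example affects only the proof, since \eqref{claim} is true for $N\le3$. Theorem~\ref{mainthm} shows that the statement itself fails.

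Our examples are Kronecker powers of the $n\times n$ determinant, with $n\le N$. For the $m$th power, the logarithm of the ratio between the Frobenius and spectral norms is at least about $\frac14nm\log n$. The logarithm of the CP rank is only $\mathcal O(nm\sqrt{\log n})$. The quotient of these two bounds does not depend on $m$ and grows with $n$.

The orders involved are far too large for numerical experiments. Formula \eqref{kappa} gives the following values.
\begin{center}
\begin{tabular}{c|cccc}
$N$ & $2^{49}$ & $2^{144}$ & $2^{400}$ & $2^{2500}$\\ \hline
$\kappa_N$ & $0.53$ & $1.11$ & $2.06$ & $5.71$
\end{tabular}
\end{center}
Theorem~\ref{mainthm} rules out any polynomial inequality whose exponent is valid at all orders. It does not decide whether \eqref{claim} holds at a small order such as $N=4$.

\section{Spectral Norm Bounds}\label{specsec}

Let $\D_n$ be the $n$-way determinant tensor of side length $n$. Its entry $\D_n(l_1,\dots,l_n)$ is the sign of $j\mapsto l_j$ if this map is a permutation, and is zero otherwise. Its $m$th Kronecker power $\D_n^{\boxtimes m}$ is again an $n$-way tensor, now of side length $n^m$. Mode $j$ is indexed by strings $\mathbf l_j=(l_{j1},\dots,l_{jm})\in[n]^m$, and
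\[
\D_n^{\boxtimes m}(\mathbf l_1,\dots,\mathbf l_n)=\prod_{c=1}^m\D_n(l_{1c},\dots,l_{nc}).
\]
The entries lie in $\{-1,0,1\}$, and $\|\D_n^{\boxtimes m}\|_F^2=(n!)^m$.

\begin{theorem}\label{specthm}
If $n\ge2$ is a power of two, then for every $m\ge1$,
\[
\|\D_n^{\boxtimes m}\|\le n^{nm/4}.
\]
\end{theorem}

The constant $1/4$ cannot be lowered, even though $\|\D_n\|=1$ by Hadamard's inequality. Testing every mode of $\D_n^{\boxtimes2}$ against the unit vector $n^{-1/2}\sum_l\mathbf e_{(l,l)}$ gives the value $n!\,n^{-n/2}$, as in \cite{ZCH}. Hence $\|\D_n^{\boxtimes m}\|\ge e^{-nm/2}n^{nm/4}$ for all even $m$.

The proof writes the multilinear form of $\D_n^{\boxtimes m}$ as an exterior product, and then applies Lemma~\ref{wedge} along a binary tree.

\begin{proof}[Proof of Theorem~\ref{specthm}]
Let $H$ be the complex Hilbert space with orthonormal basis $f_{c,l}$, where $c\in[m]$ and $l\in[n]$. The assignment
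\[
\Phi(\mathbf e_{(l_1,\dots,l_m)})=f_{1,l_1}\wedge\cdots\wedge f_{m,l_m}
\]
sends distinct basis vectors to orthonormal vectors, so it defines a linear isometry $\Phi:\C^{n^m}\to\Lambda^mH$.

Consider $\Phi(\mathbf e_{\mathbf l_1})\wedge\cdots\wedge\Phi(\mathbf e_{\mathbf l_n})$. Its $nm$ factors $f_{c,l_{jc}}$ are listed first by $j$ and then by $c$. Listing them first by $c$ and then by $j$ multiplies the product by a sign that depends only on $n$ and $m$. For each $c$,
\[
f_{c,l_{1c}}\wedge\cdots\wedge f_{c,l_{nc}}=\D_n(l_{1c},\dots,l_{nc})\,f_{c,1}\wedge\cdots\wedge f_{c,n}.
\]
The whole product is therefore $\D_n^{\boxtimes m}(\mathbf l_1,\dots,\mathbf l_n)$ times a fixed unit vector of $\Lambda^{nm}H$. By multilinearity, for all unit vectors $\mathbf w^{(j)}$,
\begin{equation}\label{aswedge}
\big|\langle\D_n^{\boxtimes m},\mathbf w^{(1)}\circ\cdots\circ\mathbf w^{(n)}\rangle\big|
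=\big\|\Phi(\mathbf w^{(1)})\wedge\cdots\wedge\Phi(\mathbf w^{(n)})\big\|_2 .
\end{equation}

Write $n=2^s$, and evaluate the right side by multiplying adjacent factors in pairs. In round $h=0,\dots,s-1$ there are $n/2^{h+1}$ products, each of two forms of degree $2^hm$. By Lemma~\ref{wedge}, this round increases the product of all the squared norms by a factor of at most
\[
\big(2^{2^hm}\big)^{n/2^{h+1}}=2^{nm/2}.
\]
The initial norms equal one. After $s$ rounds, the square of \eqref{aswedge} is at most $2^{snm/2}=n^{nm/2}$.
\end{proof}

\section{CP Rank Bounds}\label{ranksec}

We next need the same tensors to have small CP rank.

\begin{theorem}\label{rankthm}
Let $n=t^k$ for integers $t\ge2$ and $k\ge1$. For every $m\ge1$, the CP rank of $\D_n^{\boxtimes m}$ is at most $(12k\,2^kt)^{nm}$.
\end{theorem}

We encode $\D_n$ as a multivariate Vandermonde determinant $\Delta$, in a ring where $\Delta$ is invertible, and write $\Delta=\Delta^2\cdot\Delta^{-1}$. The first factor is symmetric, and the second is given by MacMahon's theorem. Each can be obtained from a product of $n$ polynomials of low degree in few variables, with one polynomial for each mode. Lemma~\ref{interp} turns such a representation into a CP decomposition.

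\begin{proof}[Proof of Theorem~\ref{rankthm}]
The Kronecker product of rank-one tensors has rank one, so it suffices to treat $m=1$.

\medskip\noindent\emph{Step 1: encoding the tensor.}
Let $U$ be the space of real polynomials in $k$ variables with degree less than $t$ in each variable, so that $\dim U=n$. List the points of the grid $\{0,\dots,t-1\}^k$ as $g_1,\dots,g_n$. Let $\phi_1,\dots,\phi_n$ be the Lagrange basis of $U$, for which $\phi_l(g_j)$ is one if $l=j$ and zero otherwise.

For each mode $j$, introduce variables $y_j=(y_{j1},\dots,y_{jk})$ and define the commutative rings
\[
\mathcal A_j=\R[y_j]/(y_{j1}^t,\dots,y_{jk}^t),\qquad
\mathcal A=\mathcal A_1\otimes\cdots\otimes\mathcal A_n .
\]
Translation preserves $U$, so the elements $a_{jl}=\phi_l(g_j+y_j)$, for $l\in[n]$, form a basis of $\mathcal A_j$. The products $a_{1l_1}\cdots a_{nl_n}$ then form a basis of $\mathcal A$. For the matrix $A=(a_{jl})$, the Leibniz formula gives
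\begin{equation}\label{leibniz}
\Delta\coloneqq\det A=\sum_{l_1,\dots,l_n}\D_n(l_1,\dots,l_n)\,a_{1l_1}\cdots a_{nl_n}.
\end{equation}
Thus the entries of $\D_n$ are the coordinates of $\Delta$ in this basis.

\medskip\noindent\emph{Step 2: the square.}
Let $\psi_1,\dots,\psi_K$ be the monomials in $k$ variables with degree at most $2t-2$ in each variable. Their number is $K=(2t-1)^k\le2^kn$. As a polynomial in points $\xi_1,\dots,\xi_n\in\R^k$, the squared determinant has a unique expansion
\[
\Big(\det\big(\phi_l(\xi_j)\big)_{j,l}\Big)^2=\sum_{s_1,\dots,s_n\in[K]}b(s_1,\dots,s_n)\,\psi_{s_1}(\xi_1)\cdots\psi_{s_n}(\xi_n).
\]
The left side is symmetric in the points, so $b$ is symmetric in its arguments. We may therefore define a linear functional $L_1$ on homogeneous polynomials of degree $n$ in new variables $u_1,\dots,u_K$ by $L_1(u_{s_1}\cdots u_{s_n})=b(s_1,\dots,s_n)$. Extend it $\mathcal A$-linearly and substitute $\xi_j=g_j+y_j$. This gives
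\begin{equation}\label{square}
\Delta^2=L_1(F_1\cdots F_n),
\qquad\text{where}\quad
F_j=\sum_{s=1}^K\psi_s(g_j+y_j)\,u_s\in\mathcal A_j[u].
\end{equation}

\medskip\noindent\emph{Step 3: the inverse.}
Let $B=\mathrm{Id}-A$ and $d=k(t-1)$. By the choice of the Lagrange basis, the entries in row $j$ of $B$ belong to $\mathcal A_j$ and have zero constant term. Every monomial in $y_j$ of total degree greater than $d$ is zero in $\mathcal A_j$. Hence the linear form $\ell_j=\sum_lB_{jl}z_l$, in new variables $z_1,\dots,z_n$, satisfies $\ell_j^{d+1}=0$.

The entries of $B$ are nilpotent, so we may substitute them into the power series identity of Lemma~\ref{macmahon}. It follows that $\Delta=\det(\mathrm{Id}-B)$ is invertible in $\mathcal A$, with
\[
\Delta^{-1}=\sum_{0\le q_1,\dots,q_n\le d}[z_1^{q_1}\cdots z_n^{q_n}]\ \ell_1^{q_1}\cdots\ell_n^{q_n},
\]
where the brackets denote coefficient extraction. Let $L_2$ extract the coefficient of $z_1^d\cdots z_n^d$. The last identity becomes
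\begin{equation}\label{inverse}
\Delta^{-1}=L_2(G_1\cdots G_n),
\qquad\text{where}\quad
G_j=\sum_{q=0}^dz_j^{d-q}\ell_j^{q}\in\mathcal A_j[z].
\end{equation}
Each $G_j$ is homogeneous of degree $d$ in $z$.

\medskip\noindent\emph{Step 4: counting dimensions.}
Since $F_jG_j$ has coefficients in $\mathcal A_j$, we can write
\[
F_jG_j=\sum_{l=1}^np_{jl}(u,z)\,a_{jl}.
\]
Each $p_{jl}$ is a real polynomial that is homogeneous of degree one in $u$ and of degree $d$ in $z$. Let $\mathcal P$ be the space of real polynomials that are homogeneous of degree $n$ in $u$ and of degree $nd$ in $z$, and let $L=L_1\otimes L_2$ act on $\mathcal P$. Multiplying \eqref{square} by \eqref{inverse} yields
\[
\Delta=\sum_{l_1,\dots,l_n}L(p_{1l_1}\cdots p_{nl_n})\,a_{1l_1}\cdots a_{nl_n}.
\]
Comparison with \eqref{leibniz} shows that $\D_n(l_1,\dots,l_n)=L(p_{1l_1}\cdots p_{nl_n})$. By Lemma~\ref{interp}, the CP rank of $\D_n$ is at most
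\[
\dim\mathcal P=\binom{K+n-1}{n}\binom{nd+n-1}{n-1}
\le\binom{K+n}{n}\binom{nd+n}{n}
\le\big(e^2(2^k+1)(d+1)\big)^n .
\]
The last step uses $\binom an\le(ea/n)^n$. The theorem follows because $d+1\le kt$ and $e^2(2^k+1)\le12\cdot2^k$.
\end{proof}

\section{Nuclear Norm Lower Bound}\label{lowersec}

We now combine the two preceding sections.

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Take $k\ge3$ as in \eqref{kappa}, and set
\[
t=2^k,\qquad n=t^k=2^{k^2}\le N,\qquad \rho=(12k\,4^k)^n,\qquad c_N=\rho^{-\kappa_N}.
\]
The first inequality in \eqref{mainineq} is \eqref{duality}, and the last holds for every tensor with entries in $\{-1,0,1\}$. It remains to construct $\X$ and prove the middle inequality.

Let $m\ge0$ be the integer with $\rho^m\le R<\rho^{m+1}$. If $m=0$, then $c_NR^{\kappa_N}\le1$, and we take $I=1$ with the single entry equal to one. Otherwise let $I=n^m$, which is at most $\rho^m\le R$, and define
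\[
\X=\D_n^{\boxtimes m}\circ\One\circ\cdots\circ\One,
\]
with $N-n$ copies of the all-ones vector $\One\in\R^I$. By Theorem~\ref{rankthm}, the CP rank of $\X$ is at most $\rho^m\le R$.

Each factor $\One$ multiplies both the Frobenius norm and the spectral norm by $\sqrt I$. Theorem~\ref{specthm} and the bound $n!\ge(n/e)^n$ give
\[
\frac{\|\X\|_F^2}{\|\X\|}\ \ge\ I^{(N-n)/2}\,\frac{(n!)^m}{n^{nm/4}}\ \ge\ I^{N/2}\Big(\frac{n^{1/4}}{e}\Big)^{nm}.
\]
Since $\log_2e<3/2$ and $\log_2\rho=n(2k+\log_2(12k))$, we have
\[
\Big(\frac{n^{1/4}}{e}\Big)^{n}\ \ge\ 2^{n(k^2-6)/4}=\rho^{\kappa_N}.
\]
Finally, $\rho^{m\kappa_N}\ge(R/\rho)^{\kappa_N}=c_NR^{\kappa_N}$, which proves \eqref{mainineq}. Letting $R\to\infty$ with $N$ fixed gives $\gamma(N)\ge\kappa_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{poissoncor}]
After changing the sign of $\X$ if necessary, we may assume that its entries have nonnegative sum. Let every entry of $\M$ equal $(\alpha+\beta)/2$, and let $\T=\M+\frac{\alpha-\beta}2\X$. Both tensors belong to $\mathcal S_{R+1}(\beta,\alpha)$, and the first inequality follows from \eqref{mainineq}. For the second, \eqref{duality} and $\langle\X,\M\rangle\ge0$ give
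\[
\|\T\|_*\ge\frac{\langle\X,\T\rangle}{\|\X\|}\ge\frac{\alpha-\beta}2\cdot\frac{\|\X\|_F^2}{\|\X\|}\ge\frac{\alpha-\beta}2\,c_NR^{\kappa_N}I^{N/2}.
\]
It remains to use $\|\T\|_F\le\alpha I^{N/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{degcor}]
The hypothesis and the Cauchy--Schwarz inequality give
\[
\tfrac12\|\X\|_F^2\le\Big|\Big\langle\X,\sum_r\Y_r\Big\rangle\Big|\le\|\X\|\sum_r\|\Y_r\|_F .
\]
Divide by $\|\X\|$ and apply \eqref{mainineq}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{maxcor}]
Consider any CP decomposition of $\X$, and let $\mathbf u_r^{(j)}$ be the columns of $U^{(j)}$. Apply the Cauchy--Schwarz inequality in the first two modes, and the bound $\|\mathbf u_r^{(j)}\|_2\le\|U^{(j)}\|_F$ in the others. This gives
\[
\|\X\|_*\le\sum_r\prod_{j=1}^N\|\mathbf u^{(j)}_r\|_2\le\prod_{j=1}^N\|U^{(j)}\|_F\le I^{N/2}\prod_{j=1}^N\|U^{(j)}\|_{2,\infty}.
\]
Hence $\|\X\|_{\max}\ge I^{-N/2}\|\X\|_*$, and \eqref{mainineq} applies.
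\end{proof}

\section{Squared Error Bounds}\label{msesec}

To prove Theorem~\ref{msethm}, we round the feasible tensors to a finite set, count that set with Lemma~\ref{warren}, and take a union bound.

\begin{proof}[Proof of Theorem~\ref{msethm}]
Let $P=I^N$. For $\T\in\mathcal S_R(\beta,\alpha)$, let $\T^+$ be the result of rounding every entry up to a multiple of $1/P$. Let $\mathcal N$ be the set of these rounded tensors.

Each entry $t_{\mathbf i}$ is a polynomial of degree $N$ in the $RNI$ factor entries. The rounding is determined by the signs of $t_{\mathbf i}-j/P$ for $0\le j\le\lceil\alpha P\rceil$, and there are at most $(\alpha+2)P^2$ such polynomials. Lemma~\ref{warren} gives
\begin{equation}\label{count}
\log|\mathcal N|\le RNI\log\big(22N(\alpha+2)P^2\big).
\end{equation}

Now fix a nonnegative tensor $\T$ and consider one entry, whose index we omit. Put $v=\frac12\log\frac{t+1}{m+1}$. The Poisson moment generating function and the inequality $v\le e^v-1$ give
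\[
\log\EX\,e^{(x+1)v-(t-m)/2}\le(m+1)(e^v-1)-\frac{t-m}2=-\frac12\big(\sqrt{t+1}-\sqrt{m+1}\big)^2 .
\]
Define $h(\T)=\sum_{\mathbf i}(\sqrt{t_{\mathbf i}+1}-\sqrt{m_{\mathbf i}+1})^2$. By independence,
\[
\EX\exp\Big(\tfrac12\big[\LL(\T)-\LL(\M)+h(\T)\big]\Big)\le1 .
\]
Markov's inequality and a union bound show that, with probability at least $1-e^{-\delta}$,
\begin{equation}\label{event}
\LL(\T)-\LL(\M)+h(\T)\le2\log|\mathcal N|+2\delta\qquad\text{for all }\T\in\mathcal N .
\end{equation}

Assume \eqref{event}, and let $\widetilde\M$ be as in the statement. Rounding up does not decrease the logarithmic terms of $\LL$, and it lowers the linear terms by at most one in total. Hence $\LL(\widetilde\M^+)\ge\LL(\M)-1$, and therefore $h(\widetilde\M^+)\le2\log|\mathcal N|+2\delta+1$.

All entries of $\widetilde\M^+$ and $\M$ are at most $\alpha+1$, so $\|\widetilde\M^+-\M\|_F^2\le4(\alpha+2)h(\widetilde\M^+)$. Since also $\|\widetilde\M^+-\widetilde\M\|_F^2\le1$, we obtain
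\[
\|\widetilde\M-\M\|_F^2\le8(\alpha+2)h(\widetilde\M^+)+2\le16(\alpha+2)\big(\log|\mathcal N|+\delta+1\big).
\]
Substituting \eqref{count} completes the proof.
\end{proof}

\section{Required Lemmas}\label{lemmas}

The lemmas are grouped by the section that uses them. Lemmas~\ref{macmahon} and~\ref{warren} are quoted from the literature. The other two are proved in Subsection~\ref{lemmaproofs}.

\subsection{Spectral Norm Lemma}

Let $H$ be a finite-dimensional complex Hilbert space with an ordered orthonormal basis. We give $\Lambda^qH$ the Euclidean norm for which the exterior products of $q$ distinct basis vectors, taken in increasing order, are orthonormal.

\begin{lemma}\label{wedge}
For all $q\ge1$ and all $\mu,\nu\in\Lambda^qH$,
\[
\|\mu\wedge\nu\|_2^2\le2^q\,\|\mu\|_2^2\,\|\nu\|_2^2 .
\]
\end{lemma}

The Cauchy--Schwarz inequality alone gives the constant $\binom{2q}q$, which is about $4^q$. Our examples depend on the saving of a square root.

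\subsection{CP Rank Lemmas}

The first lemma is the usual evaluation and interpolation argument.

\begin{lemma}\label{interp}
Let $\mathcal P$ be a finite-dimensional space of real polynomials, and let $L$ be a linear functional on $\mathcal P$. Let $p_{jl}$ be real polynomials such that every product $p_{1l_1}\cdots p_{nl_n}$ belongs to $\mathcal P$. Then the $n$-way tensor with entries $L(p_{1l_1}\cdots p_{nl_n})$ has CP rank at most $\dim\mathcal P$.
\end{lemma}

\begin{lemma}[MacMahon's Master Theorem \cite{MacMahon}]\label{macmahon}
As an identity of formal power series in the commuting entries of an $n\times n$ matrix $B$,
\[
\frac1{\det(\mathrm{Id}-B)}=\sum_{q_1,\dots,q_n\ge0}[z_1^{q_1}\cdots z_n^{q_n}]\prod_{j=1}^n\Big(\sum_{l=1}^nB_{jl}z_l\Big)^{q_j}.
\]
\end{lemma}

\subsection{Squared Error Lemma}

\begin{lemma}[Warren \cite{Warren}; see also \cite{GJ}]\label{warren}
A list of $s\ge1$ real polynomials in $p$ variables, each of degree at most $N$, takes at most $(8eNs)^p$ sign patterns in $\{-1,0,1\}^s$.
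\end{lemma}

The usual form of the bound is $(8eNs/p)^p$ for $s\ge p$. The form above follows from it, after repeating polynomials if $s<p$.

\subsection{Proof of Lemmas}\label{lemmaproofs}

\subsubsection{Proof of Lemma~\ref{wedge}}

\begin{proof}
We may assume that $\|\mu\|_2=\|\nu\|_2=1$. Extend the coordinates of $\mu$ and $\nu$ to alternating $q$-way arrays, and divide by $\sqrt{q!}$. The resulting arrays $a$ and $b$ have Frobenius norm one.

For a set $S\subset[2q]$ of size $q$, choose a permutation $\pi$ of $[2q]$ with $\pi([q])=S$, and define the $2q$-way array
\[
v_S(i_1,\dots,i_{2q})=\sgn(\pi)\,a(i_{\pi(1)},\dots,i_{\pi(q)})\,b(i_{\pi(q+1)},\dots,i_{\pi(2q)}).
\]
Since $a$ and $b$ are alternating, $v_S$ does not depend on the choice of $\pi$. It has Frobenius norm one. By the shuffle formula for exterior products, the alternating array of coordinates of $\mu\wedge\nu$ is $q!\sum_Sv_S$. That array contains each coordinate $(2q)!$ times, up to sign. Therefore
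\begin{equation}\label{shuffle}
\|\mu\wedge\nu\|_2^2=\binom{2q}q^{-1}\sum_{S,T}\langle v_S,v_T\rangle .
\end{equation}

We claim that each $\langle v_S,v_T\rangle$ is real, and that
\begin{equation}\label{signs}
(-1)^{|S\setminus T|}\langle v_S,v_T\rangle\ge0 .
\end{equation}
Let $s=|S\setminus T|=|T\setminus S|$. To compute $v_S$, let $\pi$ list the four blocks
\[
S\cap T,\qquad S\setminus T,\qquad T\setminus S,\qquad [2q]\setminus(S\cup T)
\]
in this order. To compute $v_T$, exchange the two middle blocks. This is a product of $s$ transpositions. Writing $\mathbf p,\mathbf x,\mathbf y,\mathbf r$ for the indices in the four blocks, we obtain
\[
\langle v_S,v_T\rangle=(-1)^s\sum_{\mathbf p,\mathbf x,\mathbf y,\mathbf r}\overline{a(\mathbf p,\mathbf x)\,b(\mathbf y,\mathbf r)}\;a(\mathbf p,\mathbf y)\,b(\mathbf x,\mathbf r)=(-1)^s\tr(\Gamma\Gamma'),
\]
where
\[
\Gamma_{\mathbf x\mathbf y}=\sum_{\mathbf p}\overline{a(\mathbf p,\mathbf x)}\,a(\mathbf p,\mathbf y),
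\qquad
\Gamma'_{\mathbf y\mathbf x}=\sum_{\mathbf r}\overline{b(\mathbf y,\mathbf r)}\,b(\mathbf x,\mathbf r).
\]
Both are Gram matrices, hence positive semidefinite, and so $\tr(\Gamma\Gamma')\ge0$. This proves \eqref{signs}.

Let $W$ be the matrix indexed by the $q$-subsets of $[2q]$ with entries
\[
W_{ST}=(-1)^{|S\setminus T|}=(-1)^q(-1)^{|S\cap T|}.
\]
Up to sign, it is a submatrix of the Hadamard matrix $\big((-1)^{|S\cap T|}\big)$ indexed by all subsets of $[2q]$. The rows of that matrix are orthogonal and have length $2^q$, so $W$ has operator norm at most $2^q$. Using \eqref{signs}, and then this operator norm bound for each array entry separately, we get
\[
\sum_{S,T}\langle v_S,v_T\rangle\le\sum_{S,T}W_{ST}\langle v_S,v_T\rangle\le2^q\sum_S\|v_S\|_F^2=2^q\binom{2q}q .
\]
Together with \eqref{shuffle}, this proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{interp}}

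\begin{proof}
A real polynomial that vanishes at every real point is zero, so point evaluations span the dual space of $\mathcal P$. Choose real points $\zeta_1,\dots,\zeta_{\dim\mathcal P}$ whose evaluations form a basis of it. There are real numbers $c_r$ with $L(p)=\sum_rc_r\,p(\zeta_r)$ for all $p\in\mathcal P$. In particular,
\[
L(p_{1l_1}\cdots p_{nl_n})=\sum_{r=1}^{\dim\mathcal P}c_r\,p_{1l_1}(\zeta_r)\cdots p_{nl_n}(\zeta_r),
\]
which is a real CP decomposition of the required length.
\end{proof}

\section{Conclusions and Future Work}\label{conclusion}

The best exponent in a bound of the nuclear norm by the CP rank must grow with the order. We have shown that
\[
\Big(\frac18-o(1)\Big)\sqrt{\log_2N}\ \le\ \gamma(N)\ \le\ \frac{N-1}2,
\]
where the upper bound is classical. The lower bound persists for tensors with bounded positive entries. Even so, shifted-Poisson regression on such tensors has squared error linear in the rank. An analysis that passes through a worst-case comparison of the nuclear and Frobenius norms can therefore lose an arbitrarily large power of $R$ at large orders.

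We have not determined the growth of $\gamma(N)$, and the gap above is wide. Better rank bounds for the determinant would raise our lower bound. However, the middle flattening of $\D_n^{\boxtimes m}$ has rank $\binom n{n/2}^m$, so these examples cannot give more than $\mathcal O(\log N)$. It would be interesting to know whether $\gamma(N)$ is logarithmic in $N$. For applications, the most useful next steps are to find the smallest order at which \eqref{claim} fails and to determine $\gamma(3)$.

\end{document}
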